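# Graham's Bound in Sublinear Time: Arbitrary Precedence Constraints on a Fixed Number of Machines via Weighted Random Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider makespan minimization for $n$ jobs with arbitrary processing times and arbitrary precedence constraints on a fixed number $m\ge2$ of identical machines. An algorithm may sample jobs with probability proportional to processing time, and may ask whether one sampled job must precede another.

We show that $O(n/\log n)$ samples and time suffice to estimate the length of the critical path within any fixed fraction of the total processing time. For every fixed $\epsilon>0$, this gives a $(2-\frac1m+\epsilon)$-approximation of the optimal makespan. The sample bound is tight: every fixed ratio below $m$ requires $\Omega(n/\log n)$ samples. For $m\ge7$, ratio $1.0005$ requires $\Omega(n)$ samples, which rules out a sublinear approximation scheme in this model.

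If the jobs are numbered in a topological order and can also be accessed by number, ratio $2-\frac1m+\epsilon$ is achieved in $O(\sqrt n)$ time. This is optimal up to a factor $O(\log^{3/2}n)$.

**keywords:** sublinear time algorithms, makespan minimization, precedence constraints, critical path, weighted random sampling

## 1. Introduction

We study non-preemptive scheduling of $n$ jobs on $m$ identical machines under precedence constraints. Job $j$ has processing time $p_j>0$. The constraints form a partial order $\prec$, where $i\prec j$ means that $j$ cannot start before $i$ finishes. Let $OPT$ be the minimum makespan and $P=\sum_jp_j$. Let $L$ be the length of the *critical path*, that is, the largest total processing time of a chain. Graham (1966) showed that every list schedule has makespan at most
$$\Gamma=\frac Pm+\Big(1-\frac1m\Big)L,\qquad\text{and}\qquad OPT\le\Gamma\le\Big(2-\frac1m\Big)OPT.$$

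Our goal is to obtain this guarantee in sublinear time. For independent jobs, Fu, Huo and Zhao (2026) approximate $OPT$ within $1+\epsilon$ from $\tilde O(\sqrt n)$ weighted samples when $m$ and $\epsilon$ are fixed. Precedence constraints add a new difficulty, because the critical path of a sample can be very misleading.

Consider unit jobs arranged in successive layers of $m$ unrelated jobs, so that $L=OPT=P/m$. In a sample of size $o(n)$, almost every job is alone in its layer. The sample is therefore almost a chain, although a chain has $L=OPT=P$.

**Definition 1.** In the **sampling model**, a *weighted sample* returns the name of a job $j$, together with $p_j$, with probability $p_j/P$. A *precedence query* tells whether $i\prec j$ for two sampled jobs. Names are arbitrary. In the **numbered model**, the names are $1,\dots,n$, the number $n$ is known, and $i\prec j$ implies $i<j$. There the algorithm may also read $p_j$ and make precedence queries for jobs it has not sampled.

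Queries refer to the transitive relation $\prec$. With lists of immediate successors, one chain and $m$ equal chains would differ in only $m-1$ arcs.

Samples, queries, arithmetic operations and random numbers take unit time. An $\alpha$-approximation is a number in $[OPT,\alpha\,OPT]$. An algorithm *succeeds within a bound* if, with probability at least $2/3$, its output is correct and it stays within the bound.

### 1.1. Related work

When $m$ is part of the input, improving Graham's factor 2 is NP-hard under a variant of the unique games conjecture (Svensson, 2011). For fixed $m$ and unit jobs, ratio $1+\epsilon$ is possible in quasi-polynomial or slightly longer time when the whole input is read (Levey and Rothvoss, 2016).

Sublinear algorithms with precedence constraints were given by Fu, Huo and Zhao for graphs of bounded depth (2023) and for chains (2024). Both results restrict the processing times. Their 2026 paper removes that restriction by weighted sampling, but only for independent jobs. We know of no earlier sublinear algorithm with a ratio below $m$ for general precedence constraints.

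Estimating $P$ to fixed relative accuracy takes $\Theta(\sqrt n)$ weighted samples (Motwani et al., 2007; Beretta and Tětek, 2022). Since $P/m\le OPT\le P$, this gives every ratio above $m$.

Two special cases of critical path estimation are well studied.

- **Layered orders.** For unit jobs in layers, $L$ is the number of layers. Estimating it is the distinct elements problem, which takes $\Theta(n/\log n)$ samples (Valiant and Valiant, 2011; see also Raskhodnikova et al., 2009; Wu and Yang, 2019). Those estimators add up a contribution from each layer, and a general order has no such decomposition.
- **Two-dimensional orders.** For unit jobs, $L$ is the length of a longest increasing subsequence. Saks and Seshadhri (2017) estimate it within $\epsilon n$ by polylogarithmically many adaptive queries to an array. Andoni et al. (2022) treat shorter subsequences. Newman and Varma (2021) achieve error $\epsilon n$ with uniform samples, using a number roughly proportional to the number of distinct values.

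### 1.2. New contribution

Throughout, $m\ge2$ and $\epsilon\in(0,1)$ are fixed. The constants in our upper bounds are exponential in a polynomial of $m/\epsilon$.

**Theorem 1.** *In the sampling model, $P$ and $L$ can be estimated within $\pm\epsilon P$ using $O(n/\log n)$ samples, queries and time, without knowing $n$. Within the same bounds one can compute a $(2-\frac1m+\epsilon)$-approximation of $OPT$ that is an upper bound on the makespan of every list schedule.*

**Theorem 2.** *In the numbered model, the same outputs can be computed in $O(\sqrt n)$ time. If all jobs are known to have unit length, $O(\log n)$ time suffices.*

**Theorem 3.** *For fixed $\alpha<m$, an $\alpha$-approximation requires $\Omega(n/\log n)$ samples in the sampling model and $\Omega(\sqrt n/\log^{3/2}n)$ time in the numbered model. The same bounds hold for estimating $L$ within $\pm\epsilon P$ when $\epsilon<1/2$.*

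**Theorem 4.** *For $m\ge7$, a $1.0005$-approximation requires $\Omega(n)$ samples in the sampling model.*

The lower bounds hold even when $n$ is known. Thus, in the sampling model, every fixed ratio strictly between $2-\frac1m$ and $m$ has complexity $\Theta(n/\log n)$. Theorem 1 also extends the $O(n/\log n)$ bound for distinct elements from layered orders to all partial orders.

The algorithm has three parts.

1. We estimate the height of any partial order from uniform samples of order intervals. Such samples are a form of conditional sampling (Canonne et al., 2015; Chakraborty et al., 2016). The expected number of samples at each size scale is constant.
2. Small intervals usually contain no sampled job. We simulate samples from them with signed multipliers. This gives an estimator with small bias but polynomially large variance.
3. We find a range of scales on which the order nearly splits into successive pieces. Averaging over the pieces removes the variance.

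Recursive splitting, following a random element, and branching when no safe splitter is available come from Saks and Seshadhri (2017). We evaluate branches as in Kearns et al. (2002). Our multipliers are a variant of the smoothed estimators of Orlitsky et al. (2016). Other borrowed ideas are credited where they are used.

Section 2 reduces the problem to unit jobs. Section 3 gives the algorithm for conditional samples, and Section 4 implements it in the two models. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. Definitions and Framework

Fix $0<\delta\le1/100$. In Sections 2–4, the notation $O(\cdot)$ may hide factors that depend on $\delta$.

### 2.1. Definitions

Let $X$ be a partial order with $N$ elements. For $S\subseteq X$, the *height* $h(S)$ is the size of a largest chain in $S$. Two elements *conflict* if they are distinct and incomparable. The *degree* $d_S(x)$ is the number of elements of $S$ that conflict with $x$.

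Let $I(S)$ be the number of conflicting pairs in $S$. Let $I_\gamma(S)$ count only the pairs in which both degrees are at most $\gamma|S|$, so that $I_1=I$. Two independent uniform elements of $S$ conflict with probability
$$\rho(S)=2I(S)/|S|^2 .$$

**Definition 2.** Add a least element $\hat0$ and a greatest element $\hat1$, neither of which belongs to $X$. A *window* is a set
$$(a,b)=\{x\in X:a\prec x\prec b\}.$$
A *cut* of a window $S$ is a pair $\langle a,b\rangle$ with $a\in S\cup\{\hat0\}$, $b\in S\cup\{\hat1\}$ and $a\preceq b$. Its *pivots* are the elements of $\{a,b\}\cap S$. Its *children* are
$$S^-=\{x\in S:x\prec a\},\qquad S^+=\{x\in S:b\prec x\}.$$
All other elements of $S$ are *discarded*.

There are at most $(N+1)^2$ nonempty windows, and membership is tested by two comparisons. Nonempty children are windows, and they are strictly smaller than $S$. Every cut satisfies
$$h(S)\ge\#\text{pivots}+h(S^-)+h(S^+).\tag{1}$$

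A cut is *balanced* if both children have size at most $\frac34|S|$. For uniform $c\in S$, the cut $\langle c,c\rangle$ is balanced with probability at least $1/2$. Indeed, it is balanced whenever the position of $c$ in a fixed linear extension of $S$ lies in $[\frac14|S|,\frac34|S|+1]$.

The $i$-th *size class* consists of the windows with $(4/3)^i\le|S|<(4/3)^{i+1}$. The nonempty children of a balanced cut lie in lower classes than their parent.

### 2.2. The framework

For a length $u>0$, replace each job $j$ by a chain of $\lfloor p_j/u\rfloor$ *units*. Units of different jobs are ordered as their jobs are. From now on, $X$ is this partial order.

**Lemma 1.** *In $O(\sqrt n)$ expected time one can compute $u$ and $\tilde N$ such that, with probability at least $0.97$,*
$$N=O(n),\qquad 0\le P-uN\le2\delta P,\qquad 0\le L-u\,h(X)\le2\delta P,\qquad|\tilde N-N|\le\delta N.$$
*The time bound is conditional on the first three properties, and under them a uniform element of $X$ can be drawn in $O(1)$ expected time.*

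**Proof:** Let $p'$ be the least processing time among $k=\lceil5/\delta\rceil$ samples, and put $u=\delta p'$.

Except with probability $(1-\delta)^k<0.01$, the jobs shorter than $p'$ have total length at most $\delta P$. Rounding shortens every other job by at most a $\delta$ fraction. This gives the bounds on $P$ and $L$.

A sample is shorter than $P/(100kn)$ with probability at most $1/(100k)$. So $N\le P/u\le100kn/\delta$, except with probability $0.01$.

To draw from $X$, sample a job $j$ and a uniform point of $[0,p_j)$. Return the unit containing that point, and repeat if the point lies in the part that was rounded off.

Finally, let $\xi$ be the number of distinct elements of $X$ drawn before the first repetition. Summing the identity $\Pr(\xi=i)=\frac iN\Pr(\xi\ge i)$ gives $E[\xi(\xi+1)/2]=N$. Since $\Pr(\xi\ge i)\le e^{-i(i-1)/(2N)}$, we have $E\xi=O(\sqrt N)$ and $E\xi^4=O(N^2)$. By Chebyshev's inequality, the average $\tilde N$ of $O(1)$ copies of $\xi(\xi+1)/2$ is accurate with probability $0.99$. ∎

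**Main Algorithm**

1. Compute $u$ and $\tilde N$ by Lemma 1.
2. Let $\bar h$ be the average of $\lceil100/\delta^2\rceil$ independent runs of a *height procedure*, whose output lies in $[0,1]$.
3. Return $\tilde P=u\tilde N$ and $\tilde L=\bar h\tilde P$.

**Proposition 1.** *Suppose that the conclusions of Lemma 1 hold and that the mean of the height procedure is within $270\delta$ of $h(X)/N$. Then, with probability at least $0.99$, both estimates are accurate within $300\delta P$. For $\delta=\epsilon/(1800m)$, they give a number $Y$ with $\Gamma\le Y\le(2-\frac1m+\epsilon)OPT$.*

**Proof:** By Chebyshev's inequality, $|\bar h-h(X)/N|\le271\delta$ with probability $0.99$. The first claim then follows from Lemma 1.

For the second claim, put $\tilde\Gamma=\tilde P/m+(1-\frac1m)\tilde L$. It is within $\epsilon P/(6m)\le\epsilon\Gamma/6$ of $\Gamma$. Hence $Y=\tilde\Gamma/(1-\epsilon/6)$ lies in $[\Gamma,(1+\epsilon/2)\Gamma]$. ∎

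## 3. Estimating the Height from Conditional Samples

In this section we assume that we can *draw* a uniform element from any nonempty window.

### 3.1. The Walk-Algorithm

Set
$$r=\lceil8\delta^{-3}\ln(1/\delta)\rceil,\qquad K=\lceil r/\delta\rceil,\qquad s=\lceil K^2(K+1)^2/\delta^2\rceil,\qquad R=s(K+1)^2.$$
The algorithm cuts at a random element when it sees no conflict. Otherwise it tries several cuts and keeps the best.

**Walk$(S,k)$**

Input: a nonempty window $S$ and an integer $0\le k\le K$

Output: an estimate of $h(S)/|S|$ in $[0,1]$

1. Draw $c$, and $w_i,y_i,z_i$ for $1\le i\le r$, independently from $S$. The test *passes* if none of the pairs $\{c,w_i\}$, $\{y_i,z_i\}$ conflicts. Otherwise it *fails*.
2. If the test passes, return Follow$(S,\langle c,c\rangle,k)$.
3. If $k=0$, return 0.
4. Draw $K$ *candidates* from $S$. For each cut $\langle a,b\rangle$ all of whose pivots are candidates, average $s$ independent runs of Follow$(S,\langle a,b\rangle,k-1)$. Return the largest average.

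**Follow$(S,\langle a,b\rangle,k)$:** Draw $x$ from $S$. Return 1 if $x$ is a pivot, Walk$(S',k)$ if $x$ lies in a child $S'$, and 0 if $x$ is discarded.

We also allow a *stopping rule*. It consists of a fixed family $\mathcal Z$ of windows and a randomized procedure Finish$(S)$, with output in $[0,1]$ and mean $\phi(S)$. A call Walk$(S,k)$ with $S\in\mathcal Z$ then returns Finish$(S)$ at once, using fresh randomness.

**Lemma 2.** *Walk$(X,K)$ calls Finish $O(1)$ times. In each size class it makes $O(1)$ calls to Walk and $O(1)$ draws in expectation.*

**Proof:** A *walk* is a maximal sequence of calls linked through Step 2. Each walk starts at most $R$ new walks, all with smaller $k$. So there are at most $(R+1)^K$ walks, and each calls Finish at most once.

If $\langle c,c\rangle$ is balanced, the current call is the last one of its walk in its size class. So a walk makes at most two calls per class in expectation. Each call, together with its calls to Follow, makes $O(1)$ draws from its own window. ∎

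### 3.2. A reference tree with many pivots

A random cut may discard elements of a longest chain, and these losses could accumulate over $\log N$ scales. To control them, we compare the algorithm with a chain that is rewarded for avoiding conflicts.

An element of $S$ is *free* for a chain $C\subseteq S$ if it lies outside $C$ and conflicts with no element of $C$. Define
$$F(S)=\max_{C}\big(|C|+\delta\cdot\#\{\text{elements of $S$ free for }C\}\big),$$
where $C$ may be empty. Fix a maximizer $C_S$ for each $S$. Clearly $F(S)\ge h(S)$.

**Lemma 3.** *If $\rho(S)<\delta^3/8$, then every $x\in C_S$ has $d_S(x)\le\delta|S|$.*

**Proof:** Call an element *heavy* if its degree exceeds $\delta|S|/4$. The degrees sum to $\rho(S)|S|^2$, so fewer than $\delta^2|S|/2$ elements are heavy.

Suppose that $x\in C_S$ has degree above $\delta|S|$. Let $C'$ be $C_S$ without its heavy elements. Let $x^-$ and $x^+$ be the nearest elements of $C'$ below and above $x$, where these exist.

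Suppose that $y$ conflicts with $x$ and with some $x'\in C'$ below $x$. Then $y$ conflicts with $x^-$, because $y\preceq x^-$ would give $y\prec x$, and $x^-\prec y$ would give $x'\prec y$. The symmetric statement holds above $x$.

Neither $x^-$ nor $x^+$ is heavy. Hence at least $\delta|S|/2$ elements that conflict with $x$ are free for $C'$. None of them was free for $C_S$, and every element free for $C_S$ remains free. Passing to $C'$ therefore gains at least $\delta^2|S|/2$ and loses less than that, a contradiction. ∎

The *reference tree* $\mathcal T$ is a random tree of nonempty windows with root $X$. It is used only in the analysis and ignores the stopping rule. At a node $S$, run the test of Step 1.

- If the test passes, apply the cut $\langle c,c\rangle$.
- If it fails, draw $K$ candidates. Split a fixed linear extension of $S$ into a lower half of size $\lceil|S|/2\rceil$ and an upper half. Let $a$ be the greatest candidate in $C_S$ and in the lower half, or $\hat0$ if there is none. Let $b$ be the least candidate in $C_S$ and in the upper half, or $\hat1$ if there is none. Apply the cut $\langle a,b\rangle$.

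Then continue independently in each nonempty child.

A cut of the second kind is always balanced. So, given its ancestors, each node is cut in a balanced way with probability at least $1/2$. For every function $f\ge0$ it follows that
$$E\sum_{S\in\mathcal T}f(S)\le2\,E\sum_{S\in\mathcal T\text{ balanced}}f(S).\tag{2}$$

The nodes containing an element $y$ form a path. It ends at the *last node* $S_y$, where $y$ is a pivot or is discarded. Conflicting elements $x,y$ never enter different children, so they stay together until $S_x$ or $S_y$ is reached.

**Lemma 4.** *For $0<\gamma\le1$,*
$$E\sum_{S\in\mathcal T}\frac{I_\gamma(S)}{|S|}\le8\gamma N.$$

**Proof:** Charge each conflicting pair to a member $y$ whose last node contains the other member. At most $\Delta_y=d_{S_y}(y)$ pairs are charged to $y$.

If such a pair is counted in $I_\gamma(S)$, then $S\supseteq S_y$, and so $\Delta_y\le d_S(y)\le\gamma|S|$. Going up the path of $y$, the sizes of the balanced nodes grow by a factor of at least $4/3$ each time. The sum of $1/|S|$ over those of size at least $\Delta_y/\gamma$ is therefore at most $4\gamma/\Delta_y$.

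Thus the pairs charged to $y$ contribute at most $4\gamma$ at balanced nodes. Sum over $y$ and apply (2). ∎

Let $\Pi$ be the number of pivots in $\mathcal T$. These pivots form a chain. Let $B$ be the sum of $|S|$ over the nodes whose test fails.

**Lemma 5.** *$E[B]\le32rN$ and $E[\Pi]\ge h(X)-97\delta N$.*

**Proof:** The test at $S$ fails with probability at most $2r\rho(S)=4rI(S)/|S|^2$. Lemma 4 with $\gamma=1$ gives the first bound.

Let $Q_S$ be the set discarded at $S$. Restricting $C_S$ to a child keeps the free elements of that child free. Hence
$$F(S)\le\#\text{pivots}+F(S^-)+F(S^+)+|C_S\cap Q_S|+\delta|Q_S|.$$
The sets $Q_S$ are disjoint, so summing over the tree gives
$$h(X)\le F(X)\le\Pi+\delta N+\sum_{S\in\mathcal T}|C_S\cap Q_S|.\tag{3}$$
We bound the last sum separately for failed and passed tests.

*Failed tests.* In either half, count the elements of $C_S$ outward from the middle. The $i$-th one is discarded only if none of the first $i$ is a candidate. The expected loss at $S$ is therefore at most
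$$2\sum_{i=1}^{|S|}(1-i/|S|)^K\le2|S|/K.$$
The total is at most $2E[B]/K\le64\delta N$.

*Passed tests.* Given $S$, the expected loss from a passed test is
$$\frac{(1-\rho(S))^r}{|S|}\sum_{(x,c)}\Big(1-\frac{d_S(c)}{|S|}\Big)^r,$$
where the sum is over ordered conflicting pairs with $x\in C_S$ and $c\in S$.

If $\rho(S)\ge\delta^3/8$, then $(1-\rho(S))^r\le\delta$. Otherwise, by Lemma 3, at most $2I_\delta(S)$ terms have $d_S(c)\le\delta|S|$, and every other term is at most $e^{-r\delta}\le\delta$. In both cases the loss is at most $2(I_\delta(S)+\delta I(S))/|S|$. By Lemma 4, the total is at most $32\delta N$.

Substituting both totals into (3) completes the proof. ∎

### 3.3. Accuracy of the Walk-Algorithm

Let $\partial$ be the set of nodes of $\mathcal T$ that lie in $\mathcal Z$ and have no proper ancestor in $\mathcal Z$.

**Theorem 5.** *Suppose that $\theta\ge0$ and that $\phi(S)\le h(S)/|S|+\theta$ for all $S\in\mathcal Z$. Then*
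$$\frac{h(X)}N-129\delta-\frac1N\,E\sum_{S\in\partial}\big(h(S)-|S|\phi(S)\big)\ \le\ E\,\mathrm{Walk}(X,K)\ \le\ \frac{h(X)}N+\theta+\delta.$$
*In particular, without a stopping rule the mean is within $129\delta$ of $h(X)/N$.*

**Proof:** For the upper bound, we show by induction on $|S|$ that
$$E\,\mathrm{Walk}(S,k)\le h(S)/|S|+\theta+k\delta/K.$$
This is clear for $S\in\mathcal Z$. Otherwise, by (1) and induction, the same bound holds for Follow$(S,\cdot,k)$ with any cut. Step 4 takes the largest of at most $(K+1)^2$ averages, each of variance at most $1/s$. In expectation, this exceeds the largest of their means by at most $\sqrt{(K+1)^2/s}\le\delta/K$. Since Step 4 lowers $k$ by one, the claim follows.

For the lower bound, give each element $y$ a value $v_y$. If $y$ lies in some $S\in\partial$, put $v_y=\phi(S)$. Otherwise put $v_y=1$ if $y$ is a pivot, and $v_y=0$ if it is discarded. For a reference tree rooted at $S$, let $V_k(S)$ be the expected total value of the elements that lie in at most $k$ failed nodes.

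We claim that $|S|\,E\,\mathrm{Walk}(S,k)\ge V_k(S)$, again by induction on $|S|$. This is clear for $S\in\mathcal Z$. Otherwise, use the same test and candidates for the algorithm and the tree. For every cut,
$$|S|\,E\,\mathrm{Follow}(S,\cdot,k)=\#\text{pivots}+\sum_{\text{nonempty children }S'}|S'|\,E\,\mathrm{Walk}(S',k).$$
After a passed test, the algorithm and the tree use the same cut. After a failed test with $k=0$, both sides are zero. After a failed test with $k\ge1$, the cut of the tree is among those tried in Step 4. This proves the claim.

At most $B/K$ elements lie in more than $K$ failed nodes. Also, a node $S\in\partial$ contains at most $h(S)$ pivots. Therefore
$$V_K(X)\ge E[\Pi]-E[B]/K-E\sum_{S\in\partial}\big(h(S)-|S|\phi(S)\big).$$
Now apply Lemma 5. ∎

## 4. Computing the Estimate in Sublinear Time

Throughout this section we assume the conclusions of Lemma 1.

### 4.1. When a topological numbering is known

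**Proof of Theorem 2:** Use Walk$(X,K)$, without a stopping rule, as the height procedure. Correctness follows from Theorem 5 and Proposition 1. It remains to implement the draws.

For a window $S=(a,b)$, let $\ell(S)$ be the number of the job containing $b$ minus that of the job containing $a$. Here $\hat0$ counts as job 1 and $\hat1$ as job $n$. All elements of $S$ belong to these two jobs or to jobs numbered between them.

By scanning those jobs we can count their units in $S$, and so draw from $S$ in $O(\ell(S)+1)$ time. Alternatively, we can draw from $X$ until we hit $S$. We try the second method $\ell(S)+1$ times and then scan if necessary. The expected time is
$$O\big(\min\{N/|S|,\ \ell(S)+1\}\big).$$

The values of $\ell$ on the nonempty children sum to at most $\ell(S)$, and Follow enters a child $S'$ with probability $|S'|/|S|$. So Follow does not increase $\ell(S)/|S|$ in expectation, where we take the ratio to be zero if no child is entered.

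Number the at most $R$ calls made in Step 4. Each sequence in $\{1,\dots,R\}^K$ selects one path through the recursion, and every call lies on such a path. Along each path, $\ell(S)/|S|$ is a nonnegative supermartingale with initial value at most $n/N$. By the maximal inequality and a union bound, there is a constant $M=M(\delta)$ such that, with probability $0.99$, all calls in all runs satisfy
$$\ell(S)\le Mn|S|/N.\tag{4}$$

Let $\sigma$ range over the powers of $4/3$ in $[1,N]$. By Lemma 2, the expected total time of the calls satisfying (4) is
$$O\Big(\sum_\sigma\big(1+\min\{N/\sigma,\ Mn\sigma/N\}\big)\Big)=O(\log N+\sqrt n)=O(\sqrt n).$$

For unit jobs, take $X$ to be the job set itself. Draw uniform numbers from the range of $S$ until one lies in $S$. Under (4) this takes $O(1)$ expected time, so the total is $O(\log n)$. In both cases, Markov's inequality gives the stated guarantee. ∎

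### 4.2. When no numbering is known

With $O(N/\log N)$ samples, a typical window of constant size contains no sampled element. We first show that the mean of the Walk-Algorithm can nevertheless be reproduced.

#### 4.2.1. An estimator with small bias and large variance

**Lemma 6.** *There is a constant $W=W(\delta)$ with the following property. Suppose we are given a nonempty window $S$ and numbers $t_0\ge|S|$ and $q>0$. Suppose we are also given a sample in which each element of $S$ occurs an independent Poisson number of times, with a common unknown mean $\lambda\ge q$. Then $O(\sqrt{t_0})$ passes over the sample suffice to compute a number $H_S$ with*
$$|H_S|\le e^{4W^2/q},\qquad\Big|E[H_S]-\frac{h(S)}{|S|}\Big|\le130\delta.$$

**Proof:** *An ideal run.* A *probe* $(A,t)$ fails with some probability $f(A,t)$, and otherwise returns a uniform element of $A$. We require only that $f(A,t)\le1/2$ whenever $t\le|A|$. The *price* of the probe is $t^{-1/2}$.

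Run Walk$(S,K)$ without a stopping rule. Implement each draw from a window $A$ by probing with $t=t_0,t_0/2,t_0/4,\dots$ until a probe succeeds. This does not change the distribution of the output.

The probes with $t>|A|$ cost at most $|A|^{-1/2}\sum_{i\ge0}2^{-i/2}$ in total. Number the remaining probes $i=0,1,\dots$. Probe $i$ is reached with probability at most $2^{-i}$ and costs at most $2^{(i+1)/2}|A|^{-1/2}$. So a draw has expected price at most $9|A|^{-1/2}$.

By Lemma 2, the expected price of the whole run is $O(\sum_i(4/3)^{-i/2})=O(1)$. Choose $W$ so that this bound is at most $\delta W$. Abort the run, with output 0, just before its total price would exceed $W$. By Markov's inequality and Theorem 5, the truncated run has mean within $130\delta$ of $h(S)/|S|$. It makes at most $W\sqrt{t_0}$ probes.

*Simulating a probe.* Give each sample point an independent uniform mark in $[0,1]$. A probe $(A,t)$ uses the next unused segment of $[0,1]$ of length $1/(W\sqrt t)$. The price limit ensures that this segment exists.

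Let $\nu$ be the number of sample points in $A$ whose marks lie in the segment. It is Poisson with mean $y=\lambda|A|/(W\sqrt t)$. Given $\nu$, these points are uniform in $A$. Put $\mu=q\sqrt t/W$, and note that $y\ge\mu$ when $t\le|A|$.

If $\mu\ge1$, fail when $\nu=0$, and otherwise return a random one of the $\nu$ points. This is a valid probe with $f=e^{-y}$. We give it multiplier 1.

If $\mu<1$, put $\kappa=2/\mu$ and
$$g(i)=\frac{2(-4\kappa)^i\,i!}{(2i+2)!}.$$
Then $g(0)=1$. Since $(2i+2)!\ge2\cdot4^i(i!)^2$, we have $|g(i)|\le\kappa^i/i!\le e^\kappa$. The cosine series gives
$$f:=E[g(\nu)]=e^{-y}\sum_{i\ge0}\frac{2(-4\kappa y)^i}{(2i+2)!}=e^{-y}\,\frac{\sin^2\sqrt{\kappa y}}{\kappa y}.$$
Thus $0\le f\le1$, and $f\le1/2$ when $y\ge\mu$. So $f$ is an admissible failure probability.

Now toss a fair coin.

- On heads, report failure with multiplier $2g(\nu)$.
- On tails, return a random one of the $\nu$ points with multiplier $2(1-g(\nu))$. If $\nu=0$, this multiplier is zero, and we stop with $H_S=0$.

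For each outcome, the expectation of the multiplier times the indicator of that outcome equals its ideal probability. This is $f$ for failure and $(1-f)/|A|$ for each element of $A$. As $\kappa>2$, the multiplier has absolute value at most
$$2(1+e^\kappa)\le e^{2\kappa}=\exp\big(4W/(q\sqrt t)\big).$$

*The estimator.* Let $H_S$ be the output of the simulated run times the product of its multipliers. The prices sum to at most $W$, so $|H_S|\le e^{4W^2/q}$.

Fix any one of the finitely many complete sequences of probe outcomes. It determines disjoint segments, whose contents are independent. Hence the expectation of the product of the multipliers, times the indicator of this sequence, equals the probability of the sequence in the truncated ideal run. So $E[H_S]$ is the mean of that run. ∎

#### 4.2.2. Reducing the variance

We may assume that $\tilde N$ is large in terms of $\delta$. Otherwise $O(1)$ draws reveal all of $X$ with probability $0.99$, and we compute $h(X)$ directly. Put
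$$J=\lceil1/\delta\rceil,\qquad\Lambda=\tilde N^{1/(32(J+1))},\qquad D_j=\Lambda^{8j},\qquad q=\frac{4W^2}{\ln\Lambda}.$$
Then $D_{J+1}=\tilde N^{1/4}$ and $q=O(1/\log N)$. Lemma 6 gives $|H_S|\le\Lambda$.

Draw a *pilot sample* of $\lceil\tilde N/\Lambda\rceil$ elements of $X$, once for all runs. Let $\tilde n(S)$ be $\Lambda$ times the number of pilot points in $S$. By Chernoff and union bounds, with probability $1-o(1)$ every window satisfies
$$\big|\tilde n(S)-|S|\big|\le\tfrac12\max\{|S|,\Lambda^2\}.\tag{5}$$
We fix a pilot sample with this property.

For $j\in\{1,\dots,J\}$, write $D=D_j$. Let $\mathcal Z_j$ consist of the nonempty windows with $\tilde n(S)\le\Lambda^7D$. Call such a window *tiny* if $\tilde n(S)<\Lambda^6D$. By (5):

- windows in $\mathcal Z_j$ have size at most $D_{j+1}$, and all other nonempty windows have size at least $\Lambda^7D/2$;
- tiny windows have size at most $2\Lambda^6D$, and the other windows in $\mathcal Z_j$ have size at least $\Lambda^6D/2$.

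**Finish$(S)$**

Input: a window $S\in\mathcal Z_j$

Output: a number in $[0,1]$

1. If $S$ is tiny, return 0.
2. Declare all elements of $S$ *alive*. Draw $\lceil\tilde N/(\Lambda D)\rceil$ elements of $X$ in turn. Whenever a drawn element is alive, keep it, and remove it and all elements conflicting with it from the alive set. The kept elements form a chain, and only this chain is stored. Its nonempty gaps in $S$ are windows $S_1,S_2,\dots$, called *pieces*. They partition the final alive set.
3. Draw a Poisson number of elements of $X$, with mean $2q\tilde N$. Retain those in $S$.
4. Draw $\lceil\Lambda^3\rceil$ elements of $S$ by rejection. An element in $S_i$ scores $H_{S_i}$, and an element in no piece scores 0. Each needed $H_{S_i}$ is computed once, from the sample of Step 3, with $t_0=D_{j+1}$.
5. Return the average score, clipped to $[0,1]$.

Let $z_D(S)$ be the least number of elements whose removal from $S$ leaves all degrees at most $D$.

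**Lemma 7.** *Finish takes $O(N/\log N)$ expected time. If $S\in\mathcal Z_j$ is not tiny, its mean satisfies*
$$h(S)-2z_D(S)-131\delta|S|\ \le\ |S|\phi(S)\ \le\ h(S)+131\delta|S|.$$

**Proof:** Step 3 takes $O(qN)=O(N/\log N)$ expected time. The draws in Steps 2 and 4 take $O(N/\Lambda)$. All other work involves only points of $S$. Since $|S|$, $t_0$ and $\Lambda^3$ are at most $\tilde N^{1/4}$, that work takes $O(N^{3/4})$ expected time.

*The pieces cover most of $S$.* We use the symmetry behind the analysis of random greedy vertex cover by Veldt (2022). Let $Z$ be a set attaining $z_D(S)$. At most $|Z|$ removed elements lie in $Z$. We bound the removed elements outside $Z$ according to which kept element removed them.

The expected number of draws that land in $S$ is at most $2|S|/(\Lambda D)$. A kept element outside $Z$ removes at most $D+1$ elements outside $Z$. So such removals number at most $4|S|/\Lambda$ in expectation.

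Next consider an alive conflicting pair $z\in Z$, $y\notin Z$. The next draw is equally likely to be $z$, which removes $y$, or $y$, which removes $z$. Sum over all pairs and draws. The expected number of elements outside $Z$ removed by elements of $Z$ then equals the expected number of elements of $Z$ removed from outside. The latter is at most $|Z|$.

Deleting one element lowers the height by at most one. Hence $\eta=\sum_ih(S_i)/|S|$ satisfies
$$h(S)-2z_D(S)-4|S|/\Lambda\le|S|\,E[\eta]\le h(S).\tag{6}$$

*The output is close to $\eta$.* No piece contains an element drawn in Step 2. A window of size above $\Lambda^2D$ avoids all those draws with probability at most $e^{-\Lambda/2}$. By a union bound over windows, with probability $1-o(1)$ all pieces have size at most $\Lambda^2D$. Condition on such pieces.

The Poisson samples in different pieces are independent, and their rate $2q\tilde N/N$ is at least $q$. For the analysis, define $H_{S_i}$ for every piece and put
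$$\bar H=\sum_i\frac{|S_i|}{|S|}H_{S_i}.$$
By Lemma 6, $\bar H$ has mean within $130\delta$ of $\eta$. Its variance is at most $\Lambda^2\cdot\Lambda^2D/|S|\le2/\Lambda^2$. Given all the $H_{S_i}$, the average score has mean $\bar H$ and variance at most $1/\Lambda$.

Clipping cannot increase the distance to $\eta\in[0,1]$. Thus $|\phi(S)-E[\eta]|\le130\delta+o(1)$, and (6) completes the proof. ∎

#### 4.2.3. Accuracy and running time

**Proof of Theorem 1:** The height procedure chooses $j$ uniformly from $\{1,\dots,J\}$. It then runs Walk$(X,K)$ with stopping family $\mathcal Z_j$, drawing from windows by rejection.

By Lemma 7, the hypothesis of Theorem 5 holds with $\theta=131\delta$. So the mean is at most $h(X)/N+132\delta$.

For the lower bound, let $\partial_j$ be the set $\partial$ for the family $\mathcal Z_j$. The tree $\mathcal T$ does not depend on $j$.

We first bound the total size of the tiny nodes in $\partial_j$. The root is not in $\mathcal Z_j$, so each node of $\partial_j$ has a parent of size at least $\Lambda^7D_j/2$. Balanced nodes in one size class are disjoint. Summing over the classes and using (2), the expected number of such parents is $O(N/(\Lambda^7D_j))$. So the tiny nodes of $\partial_j$ have expected total size $O(N/\Lambda)$.

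The nodes of $\partial_j$ are disjoint, so Lemma 7 now gives
$$E\sum_{S\in\partial_j}\big(h(S)-|S|\phi(S)\big)\le132\delta N+2\,E\sum_{S\in\partial_j}z_{D_j}(S).\tag{7}$$

Remove from $S\in\partial_j$ every element whose last node has size above $D_j$. Two remaining elements that conflict stay together until a node of size at most $D_j$. So all remaining conflicts of an element $y$ lie in the largest node of size at most $D_j$ on its path. Hence the remaining degrees are at most $D_j$.

Every removed element has a last node of size in $(D_j,D_{j+1}]$. These ranges are disjoint for different $j$. Therefore
$$\sum_{j=1}^J\sum_{S\in\partial_j}z_{D_j}(S)\le N.$$
The average of (7) over $j$ is thus at most $134\delta N$. By Theorem 5, the mean of the height procedure is at least $h(X)/N-263\delta$. So Proposition 1 applies.

By Lemma 2, a run calls Finish $O(1)$ times and calls Walk $O(\log N)$ times in expectation. Apart from Finish, each call takes $O(N/\Lambda)$ expected time for its pilot count and its draws. The total expected time is therefore $O(N/\log N)=O(n/\log n)$. Markov's inequality and a union bound give success probability at least $2/3$. The value of $n$ was never used. ∎

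## 5. Lower Bounds

Our hard instances consist of $n_1\le n$ unit jobs and $n-n_1$ *dummy* jobs. A dummy has length $n^{-3}$ and is unrelated to all other jobs. The dummies change $P$, $L$ and $OPT$ by at most $n^{-2}$. With probability $1-o(1)$, none appears among $n$ samples. In the sampling model, names are assigned by a random permutation.

Suppose each unit job is *exposed* independently with probability $\theta$, and we learn the order among the exposed jobs. Put $\lambda=-\ln(1-\theta)\ge\theta$. Give each exposed job a Poisson$(\lambda)$ multiplicity conditioned to be positive, and shuffle the copies. The result is a sequence of independent uniform unit jobs, of Poisson$(\lambda n_1)$ length.

So when $\theta n_1\to\infty$, the exposed set lets us simulate $\theta n_1/2$ samples and all queries among them, with error probability $o(1)$.

### 5.1. Ratios below $m$

We use moment matching, as in Raskhodnikova et al. (2009) and Wu and Yang (2019). Placing the support on squares follows Špalek (2008).

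**Lemma 8.** *Let $A\ge2m$ be a multiple of $m$, and let $d\ge1$. There are random variables $U_0,U_1$ on $\{0,\dots,Ad^2\}$ with the following properties.*

1. *Both have mean 1, and their moments agree up to order $d+1$.*
2. *$U_0$ is always a multiple of $m$.*
3. *$\Pr(U_1=1)\ge1-14m/A$.*

**Proof:** On the set $V=\{1,m\}\cup\{Ai^2:1\le i\le d\}$, define
$$\omega(x)=\prod_{x'\in V\setminus\{x\}}(x-x')^{-1}.$$
By Lagrange interpolation, $\sum_x\omega(x)x^k=0$ for $0\le k\le d$. The values $\omega(1)$ and $\omega(m)$ have opposite signs, and $|\omega(1)|\ge1/(mA^d(d!)^2)$. Also
$$\prod_{k\le d,\ k\ne i}|i^2-k^2|=\frac{(d-i)!\,(d+i)!}{2i^2}\ge\frac{(d!)^2}{2i^2},\qquad(Ai^2-1)(Ai^2-m)\ge\frac{A^2i^4}4.$$
Hence $|\omega(Ai^2)|\le\frac{8m}{Ai^2}|\omega(1)|$.

Let $\nu_1$ be the distribution proportional to $|\omega|$ on the points where $\omega$ has the sign of $\omega(1)$. Define $\nu_0$ in the same way on the other points. The two normalizing constants are equal, so $\nu_0$ and $\nu_1$ have the same moments up to order $d$. Moreover, $\nu_1(1)\ge1-14m/A$.

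Put $\Pr(U_b=x)=\nu_b(x)/x$ for $x\in V$, and place the remaining probability at 0. ∎

**Proof of Theorem 3:** Let $d=\lceil\log_2n\rceil$, and let $n'$ be as chosen below. An instance of type $b$ has $n'$ layers, whose sizes are independent copies of $U_b$. Each job precedes all jobs in later layers.

By Chebyshev's inequality, with probability $1-o(1)$ we have $P=(1+o(1))n'$ and
$$\text{type 0: }\ L\le OPT\le(1+o(1))\frac{n'}m,\qquad\text{type 1: }\ OPT\ge L\ge\Big(1-\frac{14m}A-o(1)\Big)n'.$$
For large $A$, an $\alpha$-approximation distinguishes the two types. An estimate of $L$ within $\epsilon P$, where $\epsilon<1/2$, also distinguishes them if the construction uses large values of $m$ and $A/m$.

Expose jobs with probability $\theta=1/(20Ad)$. A layer has exactly $i$ exposed jobs with probability
$$\sum_{l\ge i}(-1)^{l-i}\binom li\theta^l\,E\binom{U_b}l.$$
The terms with $l\le d+1$ do not depend on $b$. So the $\ell_1$ distance between the two distributions is at most
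$$\sum_{l>d+1}\frac{(2\theta Ad^2)^l}{l!}\le\sum_{l>d+1}(e/10)^l\le3^{-d}.$$
The vectors of exposed counts therefore have total variation distance at most $n3^{-d}=o(1)$.

*Sampling model.* Take $n'=\lfloor n/2\rfloor$. Then $\theta n'/3=\Omega(n/\log n)$ samples cannot distinguish the types.

*Numbered model.* Take $n'=\lfloor\sqrt{n/d}\rfloor$. Give the layers, in order, blocks of $\lfloor n/n'\rfloor$ consecutive numbers. Place each layer at uniformly random positions in its block, and fill all other positions with dummies. Given the exposed counts, the exposed positions are uniform. So revealing these positions leaves the distance $o(1)$.

Consider an algorithm that makes at most $n'/(100Ad)$ operations. Its samples can be simulated from the exposed set, and each operation touches at most two jobs. As long as every unexposed job touched so far was a dummy, the next one is a unit job with probability at most $2Ad^2/\sqrt{nd}$. So the probability of ever touching an unexposed unit job is at most $0.04$.

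If none is touched, the run agrees with a simulation that declares all unexposed jobs to be dummies. The outputs on the two types are thus within total variation distance $0.08+o(1)<1/3$. Since $n'/(100Ad)=\Omega(\sqrt n/\log^{3/2}n)$, the theorem follows. ∎

### 5.2. No sublinear approximation scheme in the sampling model

Let $m\ge7$ and $T=\lfloor n/(2m)\rfloor$. The instance consists of four mutually unrelated *streams*, each of which is a sequence of layers. Stream $i$ has $T_i$ layers. The $T_i$ are independent, with $\Pr(T_i\ge t)=(1-1/T)^t$.

Layer $t$ of stream $i$ has a sign $\sigma_{i,t}$. It contains one job if the sign is $-1$, and $b_i$ jobs if the sign is $+1$, where
$$(b_1,b_2,b_3,b_4)=(2,2,2,m-5).$$
Four layers, one from each stream, fit into one time slot unless all four signs are $+1$.

In the *random* case, all signs are independent and uniform. In the *planted* case, the quadruples $(\sigma_{1,t},\dots,\sigma_{4,t})$ are independent, and each is uniform subject to having product $-1$. In both cases the signs are independent of the lengths.

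Let $\mathcal E$ be the event that every $T_i$ lies in $[T,1.0004T]$. Its probability tends to a constant $c_0>0$. On $\mathcal E$ there are between $4T$ and $n$ unit jobs.

**Lemma 9.** *Condition on $\mathcal E$ and ignore the dummies. In the planted case, $OPT\le1.0004T$. In the random case, $OPT>1.001T$ with probability $1-o(1)$.*

**Proof:** In the planted case, run layer $t$ of every stream in slot $t$.

In the random case, suppose the first $T$ layers of all streams can be finished by time $1.001T$. Rounding start times down gives a schedule in slots $1,\dots,T'$, where $T'=\lfloor1.001T\rfloor$. Let $F_i$ be the set of $T$ slots in which these layers of stream $i$ finish.

If $\tau-1$ and $\tau$ both lie in $F_i$, then a whole layer of stream $i$ runs in slot $\tau$. This holds for all four streams in at least $T'-1-8(T'-T)\ge0.99T$ slots. In none of those slots can all four signs be $+1$.

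For fixed $F_1,\dots,F_4$, these conditions involve disjoint sets of signs. So they all hold with probability at most $(15/16)^{0.99T}\le e^{-0.063T}$. The number of choices for the sets is at most $(1001e)^{0.004T}\le e^{0.032T}$. A union bound completes the proof. ∎

Reveal each layer independently with a constant probability $q\le1/4$. The *trace* of a stream is the sequence of its revealed signs, without their indices.

The next proof follows the second moment method used for directed polymers (Bolthausen, 1989) and for path detection (Arias-Castro et al., 2008). Informally, the three relative offsets of the traces form a transient random walk, so the planted alignment is lost.

**Lemma 10.** *For large $n$, the joint distributions of the four traces in the two cases have total variation distance at most $Cq^{3/4}$, where $C$ is an absolute constant.*

**Proof:** Generate each stream index by index. At each index, signal an ending with probability $1/T$, and otherwise reveal the layer with probability $q$. Continue this process forever; the stream itself stops at the first ending.

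Call an index *marked* if an ending is signalled or its layer is revealed. Marks are independent and have probability $q'=q+(1-q)/T$. Whether a mark is an ending is independent of the positions of the marks.

Let $a_i(k)$ be the $k$-th marked index of stream $i$, and put $Y_{i,k}=\sigma_{i,a_i(k)}$. The traces are prefixes of the sequences $Y_i$. Their lengths are independent of $Y$ and have the same distribution in both cases. It therefore suffices to bound the distance for arbitrary fixed prefixes. In the random case, $Y$ is uniform.

For a vector $v$ of four positive integers, put
$$\psi(v)=\Pr\big(a_1(v_1)=a_2(v_2)=a_3(v_3)=a_4(v_4)\big),\qquad G=\sum_v\psi(v)^2.$$
Given $a_1(v_1)=t\ge v_1$, each other stream satisfies $a_i(v_i)=t$ with probability
$$q'\Pr\big(\mathrm{Bin}(t-1,q')=v_i-1\big)\le C_1\sqrt{q'/t}.$$
This uses the standard bound on binomial probabilities, and $C_1$ is absolute. Hence $\psi(v)\le C_1^3(q'/v_1)^{3/2}$. For fixed $v_1$, the values $\psi(v)$ sum to at most 1. Thus $G\le3C_1^3q'^{3/2}$.

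Now consider the planted case and a nonempty product $\prod_i\prod_{k\in A_i}Y_{i,k}$, where the $A_i$ are finite. Any three signs of a quadruple are independent and uniform. So, given the marks, the product has mean zero unless the four sets $a_i(A_i)$ coincide. If they coincide and have $j$ elements, the mean is $(-1)^j$.

Suppose all $A_i$ have $j$ elements. Let $v^{(l)}$ list their $l$-th smallest elements, and put $v^{(0)}=0$. The marks after any given index are independent of the earlier marks. So the four sets coincide with probability
$$\prod_{l=1}^j\psi\big(v^{(l)}-v^{(l-1)}\big).$$

By Parseval's identity, the $\chi^2$ divergence from the uniform distribution is the sum of the squared means of these products. It is therefore at most $\sum_{j\ge1}G^j$. If $G\le1/2$, the total variation distance is at most $\sqrt G$. If $G>1/2$, it is trivially at most $2\sqrt G$. Since $q'\le2q$ for large $n$, the lemma follows. ∎

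**Proof of Theorem 4:** Choose $q$ with $Cq^{3/4}<c_0/4$. Suppose that a $1.0005$-approximation succeeds with $qT/m$ samples.

Put $\theta=q/m$. A layer has at most $m$ jobs, so it contains an exposed job with probability at most $q$. We can therefore generate the exposed set by thinning the revealed layers. On $\mathcal E$, this lets us simulate the algorithm from the traces with error probability $o(1)$.

Let $\mathcal E'$ be the event that all four trace lengths lie in $[qT,1.0004qT]$. With probability $1-o(1)$, the length of each trace $i$ is within $T^{2/3}$ of $qT_i$. Also, $T_i$ takes any one value with probability at most $1/T$. Hence $\mathcal E$ and $\mathcal E'$ differ with probability $o(1)$.

Accept the traces if $\mathcal E'$ holds and the simulated algorithm returns a value at most $1.001T$ within its sample bound. Note that $1.0005\cdot1.0004<1.001$. By Lemma 9, the acceptance probability is at least $\frac23c_0-o(1)$ in the planted case. It is at most $\frac13c_0+o(1)$ in the random case.

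This contradicts Lemma 10. So more than $qT/m=\Omega(n)$ samples are needed. ∎

## 6. Conclusions

On a fixed number of machines, Graham's guarantee can be obtained, up to any fixed $\epsilon$, in sublinear time with no restriction on the processing times or the precedence constraints. Weighted samples and precedence queries give complexity $\Theta(n/\log n)$. Access through a topological numbering reduces this to $\sqrt n$, up to logarithmic factors. In the sampling model with $m\ge7$, the sublinear approximation schemes for independent jobs have no analogue.

We have not determined the best ratio achievable with $o(n)$ samples. For $m\ge7$, its infimum lies between $1.0005$ and $2-\frac1m$. We also leave open whether the numbered model admits a sublinear approximation scheme, and whether the dependence on $m/\epsilon$ can be made polynomial.
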